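# A SHORT PROOF OF THE INVERSE EDGEWORTH EXPANSION IN GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

The inverse Edgeworth expansion of Sun, Loader and McCormick represents a linear contrast of the maximum likelihood estimator in a canonical generalized linear model as a quadratic in a normal variable, plus a lattice term. We show that their statement is false as printed, and give a short proof of a corrected version. We assume a fixed number of parameters, a well-conditioned information matrix and a Lyapunov condition on the exponential-moment scales of the responses. Then the expansion without a lattice term holds, with uniform error $o(n^{-1/2})$, if and only if one real sum is asymptotically nonlattice. When that sum is lattice, with span $O(n^{-1/2})$ and no further periodicity, we find the correct lattice term; this version allows a shift of $o(n^{-1/2})$ in the argument. The proof needs no multivariate Edgeworth expansion. It applies the one-dimensional expansion at neighboring parameter values and reads the results as a Laplace transform.

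*Key words and phrases.* Edgeworth expansion, exponential tilting, lattice distribution, local limit theorem, maximum likelihood.

**1. Introduction.** Confidence bands in generalized linear models (GLM) can be corrected for bias and skewness once the distribution of the maximum likelihood estimator (MLE) is known beyond the normal approximation. Sun, Loader and McCormick (2000), hereafter SLM, base such corrections on their main result, Proposition 3.1. It asserts that

$$\langle v,\sqrt n B_n(\hat\beta_n-\beta)\rangle\stackrel d=Z+\tfrac16\tau_n(v)(Z^2-1)+\langle v,\mu_n\rangle+T_n(v).\tag{1}$$

Here $Z$ is standard normal, and $\stackrel d=$ means that the distribution functions differ by $o(n^{-1/2})$ uniformly. The term $T_n(v)$ is a sawtooth function of $Z$ if the linear part of the left side is lattice, and zero otherwise. The remaining symbols are defined in Section 2.

The hypotheses of SLM are finite third moments and an average information matrix with eigenvalues bounded away from zero and infinity. These do not imply (1). Section 4 gives three counterexamples, and each calls for a repair: "nonlattice" must be understood asymptotically, the lattice term must be changed, and the moment condition must be uniform. We therefore prove a corrected statement. Under our uniform moment condition, we obtain (1) with $T_n=0$ in every case in which it is true.

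The difficult step is the Edgeworth expansion of the nonlinear statistic, equation (A.4) of SLM, which is asserted there without proof. The standard rigorous route first expands the distribution of a vector of sums, under a joint smoothness condition, and then transforms that expansion [Bhattacharya and Ghosh (1978), Skovgaard (1981a, b)]. Chibisov (1980), Babu and Singh (1989) and Bai and Rao (1991) relax the joint condition in i.i.d. settings. Another route estimates the characteristic function of the statistic itself after conditioning on part of the sample [Bickel, Götze and van Zwet (1986), Götze and Bloznelis (2021)]. For logistic regression, Das and Das (2020) first smooth the estimator with Gaussian noise of larger order than $n^{-1/2}$.

We avoid these steps by using the model. Weighting a GLM by an exponential function of its score gives the same GLM at a nearby parameter. The classical expansion of a single real sum, applied at such parameters, therefore determines the law of the whole score vector on the event that the sum lies in a short interval. That law is all that is needed to account for the nonlinearity of the MLE.

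Several ingredients are borrowed. The one-dimensional argument is that of Esseen (1945), with the uniform smoothing of lattice sums in Feller (1971), Section XVI.4; see also Kolassa and McCullagh (1990) on rounding. Deriving conditional limits from local ones is an old idea, used in exponential families by Holst (1981). Our nonlattice condition parallels the criterion of Dolgopyat and Hafouta (2020), Theorem 1.3, for the local limit theorem for bounded integer summands.

The paper proceeds as follows. Section 2 sets out the model and two conditions, and Section 3 states the expansions. Section 4 contains counterexamples and checks the conditions in common models. Section 5 discusses the scope of the results. Complete proofs are in the Appendix, followed by a list of notation.

**2. Model and conditions.**

*Model.* The responses $Y_1,\dots,Y_n$ are independent, with densities

$$\exp\{y\theta_j-b(\theta_j)+a(y)\},\qquad \theta_j=z_j^T\beta,$$

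where $\beta\in\mathbb R^q$ and $q$ is fixed. The nonrandom covariates $z_j$ and the unit vector $v$ may depend on $n$. Let $A_n=n^{-1}\sum b''(\theta_j)z_jz_j^T=B_n^TB_n$, with $B_n$ the upper Cholesky factor. Put

$$\varepsilon=n^{-1/2},\qquad u_j=(B_n^T)^{-1}z_j,\qquad \xi_j=\varepsilon u_j\{Y_j-b'(\theta_j)\},\qquad \xi=\sum_j\xi_j.$$

Then $\xi$ has mean zero and identity covariance. The statistic and its linear part are

$$V=\langle v,\sqrt nB_n(\hat\beta_n-\beta)\rangle,\qquad L=\langle v,\xi\rangle.$$

When the MLE does not exist, $V$ is given an arbitrary value. Define the quadratic form

$$Q(y)=-\tfrac12\varepsilon^3\sum_jb^{(3)}(\theta_j)\langle u_j,v\rangle\langle u_j,y\rangle^2$$

and the coefficients

$$\kappa=EL^3=-2Q(v),\qquad \tau_n(v)=-2\kappa,\qquad \mu_n=-\tfrac12\varepsilon^3\sum_jb^{(3)}(\theta_j)\|u_j\|^2u_j.$$

The last two agree with the sums in (14) and (13) of SLM.

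*Neighboring parameters.* Let $\mathrm{pr}_w$ and $E_w$ refer to the parameter $\beta+\varepsilon B_n^{-1}w$. The likelihood ratio is

$$d\,\mathrm{pr}_w/d\,\mathrm{pr}=\exp\{\langle w,\xi\rangle-K(w)\},\qquad K(w)=\log Ee^{\langle w,\xi\rangle}.\tag{2}$$

Thus $\sqrt nB_n(\hat\beta_n-\beta)$ maximizes $\langle w,\xi\rangle-K(w)$.

*Conditions.* The first condition is a uniform version of the hypotheses of SLM.

**(A)** The eigenvalues of $A_n$ are bounded away from $0$ and $\infty$, and there are numbers $s_j>0$ such that

$$E\exp(|Y_j-EY_j|/s_j)\le2,\qquad \sum_js_j^3\|z_j\|^3=O(n).$$

Bounded $s_j$ can be chosen for binary responses, for normal responses, and whenever the $\theta_j$ stay in a compact subset of the interior of the natural parameter space. In these cases the moment requirement holds if $\sum\|z_j\|^3=O(n)$.

Next let $0\le\delta=\delta_n=O(\varepsilon)$, let $U$ be uniform on $(-\frac12,\frac12)$ and independent of the data, and put $S=L+\delta U$. In applications $\delta$ is zero or the span of $L$.

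**(N)** For all $0<c_1<c_2<\infty$, $\quad\sup_{c_1\le\varepsilon t\le c_2}|Ee^{itS}|\to0$.

For $\delta=0$ and i.i.d. summands, (N) says exactly that the summands are nonlattice. When $\delta$ is the span, it excludes periodicities other than that of the lattice itself.

**3. Inverse Edgeworth expansions.** Let $\zeta\sim N(0,I_q)$ and $Z=\langle v,\zeta\rangle$, and write

$$\tilde Z=Z+\tfrac16\tau_n(v)(Z^2-1)+\langle v,\mu_n\rangle.$$

*The smooth expansion.* The coefficients can be anticipated as follows. The sum $S$ behaves like $Z^\circ=Z+\frac16\kappa(Z^2-1)$, and $V$ is close to $L+Q(\xi)$. One expects a small perturbation to affect the distribution function only through its conditional mean. Since $E(\langle u,\zeta\rangle^2\mid Z)=\langle u,v\rangle^2(Z^2-1)+\|u\|^2$, we have

$$E\{Q(\zeta)\mid Z\}=-\tfrac12\kappa(Z^2-1)+\langle v,\mu_n\rangle,\qquad Z^\circ+E\{Q(\zeta)\mid Z\}=\tilde Z.\tag{3}$$

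PROPOSITION 3.1. *Assume* (A) *and let $0\le\delta=O(n^{-1/2})$. Then*

$$\sup_x|\mathrm{pr}(V+\delta U\le x)-\mathrm{pr}(\tilde Z\le x)|=o(n^{-1/2})\tag{4}$$

*if and only if* (N) *holds. In particular,* (1) *holds with $T_n=0$ if and only if* (N) *holds with $\delta=0$.*

The idea of the proof is that $L$ and $L+Q(\xi)$ can fall on opposite sides of $x$ only when $L$ is within about $\varepsilon$ of $x$. Identity (2) gives the Laplace transform of $\xi$ on such events.

*The lattice term.* For lattice $L$, Proposition 3.1 accounts for the lattice by a uniform term on the left side. It can also be accounted for on the right, as in (1). Suppose that $L$ takes its values in a translate $\Lambda$ of $\delta\mathbb Z$, with $\delta>0$. Let $[z]$ be the point of $\Lambda$ nearest to $z$, with ties rounded down, and set

$$T_n^*=\bigl([Z^\circ]-Z^\circ\bigr)+\bigl(Q(\zeta)-E\{Q(\zeta)\mid Z\}\bigr).$$

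By (3), $V^*:=\tilde Z+T_n^*=[Z^\circ]+Q(\zeta)$.

PROPOSITION 3.2. *Suppose that $L\in\Lambda$, that $0<\delta=O(n^{-1/2})$, and that* (A) *and* (N) *hold. Then for every $\eta>0$, uniformly in $x$,*

$$\mathrm{pr}(V^*\le x-\eta\varepsilon)-o(\varepsilon)\le\mathrm{pr}(V\le x)\le\mathrm{pr}(V^*\le x+\eta\varepsilon)+o(\varepsilon).\tag{5}$$

REMARK 1. Equivalently, the Lévy distance between the laws of $V$ and $V^*$ is $o(n^{-1/2})$. The first part of $T_n^*$ is a sawtooth, with sign opposite to that in (15) of SLM and with its phase fixed by $\Lambda$. The second part vanishes when $q=1$. Example 2 shows that the shift in (5) cannot be omitted.

**4. Examples.**

*Counterexamples to the printed statement.* In Examples 1–3 we take $q=1$, $v=1$ and $\beta=0$. Each satisfies the hypotheses of SLM.

EXAMPLE 1 (Nonlattice case). Take Poisson responses with $z_1=\sqrt2$ and $z_j=1$ for $j\ge2$. The sum $\sum z_jY_j$ can equal $0$, $1$ or $\sqrt2$, so it is nonlattice and $T_n=0$. The event $\{Y_1=0,\ \sum_{j\ge2}Y_j=n-1\}$ determines $V$, and its probability is asymptotic to $e^{-1}(2\pi n)^{-1/2}$. Since $\tilde Z$ has no atoms, (1) fails.

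EXAMPLE 2 (Lattice case). Take Poisson responses with all $z_j=1$. Then $V=\sqrt n\log\bar Y$ has an atom at zero of mass asymptotic to $(2\pi n)^{-1/2}$. On each period of the sawtooth, the right side of (1) is a quadratic in $Z$ with leading coefficient $-\varepsilon/3$. It therefore has no atoms, and (1) fails. The variable $V^*=[Z^\circ]-\varepsilon Z^2/2$ has no atoms either, so (5) fails for $\eta=0$.

EXAMPLE 3 (Moments). Take Bernoulli responses, with $z_j=\sqrt j$ for $j=4,16,64,\dots$ and $z_j=1$ otherwise. Then $1/4\le A_n\le7/12$ and $\tau_n=\mu_n=0$, so (1) would make $V$ asymptotically $N(0,1)$.

Let $n\to\infty$ through powers of $4$, so that $A_n\to7/12$. The exceptional observations contribute at most $2$ in absolute value to each of $\xi$ and $K'(x)$. The others contribute an asymptotically $N(0,3/7)$ variable to $\xi$, and $3x/7+o(1)$ to $K'(x)$. When the MLE exists, $V>x$ is equivalent to $\xi>K'(x)$. Hence

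$$\liminf\mathrm{pr}(V>x)\ge1-\Phi\{(3/7)^{1/2}x+4(7/3)^{1/2}\},$$

which exceeds $1-\Phi(x)$ for large $x$.

*Checking the conditions.* Now suppose that the covariates are bounded, the $\theta_j$ lie in a compact subset of the interior of the parameter space, and the eigenvalue condition holds. Then (A) holds. Write $h_j=\langle u_j,v\rangle$.

EXAMPLE 4 (Gamma and other nonlattice families). Since $n^{-1}\sum b''(\theta_j)h_j^2=1$, a fixed positive fraction of the $|h_j|$ lie in a fixed compact subset of $(0,\infty)$. On compact sets of nonzero frequencies, the characteristic functions of the $Y_j$ have moduli uniformly below one. So (N) holds with $\delta=0$ for every $v$.

EXAMPLE 5 (Poisson, and binomial with a fixed number of trials). The values $0$ and $1$ have probabilities bounded away from zero. This gives, for some $c>0$,

$$|Ee^{itL}|\le\exp\Bigl\{-c\sum_j\sin^2(\varepsilon th_j/2)\Bigr\}.$$

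Thus (N) holds with $\delta=0$ if the empirical distribution of the $h_j$ converges to a law not carried by any set $h\mathbb Z$.

If instead the first covariate is an intercept and $v=(1,0,\dots,0)^T$, all the $h_j$ have a common value $h$, and $L$ has span $\delta=h\varepsilon$. With $r=\delta t/2$ we get $|Ee^{itS}|\le|r^{-1}\sin r|\exp(-cn\sin^2r)$. So (N) holds and Proposition 3.2 applies.

**5. Discussion and concluding remarks.** The proof of (4) uses Fourier analysis only for a sum of independent real variables. It needs no multivariate expansion, transformation theorem or splitting of the sample, and no moments of the estimator are computed. The lattice case uses the same four lemmas as the nonlattice case.

This economy comes from the exponential family structure and from stopping at order $n^{-1/2}$. Several of the works cited in Section 1 treat more general statistics or higher orders. We have not shown that (A) is the weakest possible moment condition. Nor do we address the process expansions and tube approximations that SLM build on (1).

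## APPENDIX
## PROOFS

Three standard tools are used. The first is Esseen's smoothing inequality, stated in the proof of Lemma A.2. The second is the continuity theorem: finite measures on $\mathbb R^q$ converge weakly if their Laplace transforms converge everywhere to that of a finite measure. The third is the extended continuous mapping theorem [Billingsley (1968), Theorem 5.5]. Say that $g_n\to g$ *continuously at $y$* if $g_n(y_n)\to g(y)$ whenever $y_n\to y$. If finite measures $\nu_n$ converge weakly to $\nu$, and uniformly bounded $g_n$ converge to $g$ continuously $\nu$-a.e., then $\int g_n\,d\nu_n\to\int g\,d\nu$.

**Preliminaries.** Assume (A), and let $n$ be large. Constants $C$ and $c$ do not depend on $n$ or $j$. The proofs use only $B_n^TB_n=A_n$, so by rotating $B_n$ we may take $v$ fixed. Terms with $z_j=0$ contribute nothing and are ignored.

Put $a_j=\varepsilon s_j\|u_j\|$. By (A) and Hölder's inequality,

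$$\sum a_j^3=O(\varepsilon),\qquad\max a_j=O(\varepsilon^{1/3}),\qquad\sum a_j^4=O(\varepsilon^{4/3}),\qquad\sum a_j^2=O(1).$$

If $\|w\|\le3\log n$, then $a_j\|w\|\le\frac12$. Also $Ee^{\langle w,\xi_j\rangle}\ge1$ by Jensen's inequality. Therefore

$$E_w\exp\{\|\xi_j\|/(2a_j)\}\le2,\qquad E_w\|\xi_j\|^k\le C_ka_j^k.\tag{A.1}$$

The derivatives of $K$ at $w$ are the cumulants of $\xi$ under $\mathrm{pr}_w$. So, uniformly on this ball,

$$K^{(3)}=O(\varepsilon),\qquad K^{(4)}=O(\varepsilon^{4/3}).\tag{A.2}$$

At the origin, $K=0$, $K'=0$, $K''=I_q$ and $K^{(3)}[v,y,y]=-2Q(y)$. In particular $Q$ has coefficients $O(\varepsilon)$, and for fixed $w$,

$$K(w)\to\tfrac12\|w\|^2,\qquad E_wL\to\langle v,w\rangle,\qquad\mathrm{var}_wL\to1.\tag{A.3}$$

LEMMA A.1 (The estimator). *Outside an event of probability $O(1/n)$, $V=L+\varepsilon R_n(\xi)$. Here $R_n$ is nonrandom, $|R_n(y)|\le C\|y\|^2$, and $R_n-Q/\varepsilon\to0$ uniformly on bounded sets.*

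PROOF. By (A.3) and the inequality

$$e^{\|y\|}\le\sum_{k=1}^q(e^{qy_k}+e^{-qy_k}),\tag{A.4}$$

$Ee^{\|\xi\|}$ is bounded. Hence $\mathrm{pr}(\|\xi\|>\log n)=O(1/n)$.

Let $0<\|y\|\le\log n$. By (A.2), on $0<\|w\|\le3\log n$ the function $K$ is strictly convex and exceeds $\|w\|^2/3$. So the concave function $\langle w,y\rangle-K(w)$ vanishes at $0$ and is negative on $\|w\|=3\|y\|$. It has a unique maximizer $\hat w$, which satisfies $\|\hat w\|<3\|y\|$ and $K'(\hat w)=y$. For $y=0$ the maximizer is $0$.

Taylor expansion of $K'(\hat w)=y$ gives $\hat w=y+O(\varepsilon\|y\|^2)$, and then

$$\langle v,\hat w\rangle=\langle v,y\rangle+Q(y)+O(\varepsilon^{4/3}\|y\|^3).$$

Take $R_n(y)=\langle v,\hat w-y\rangle/\varepsilon$ for $\|y\|\le\log n$, and $R_n(y)=0$ otherwise. □

LEMMA A.2 (One dimension). *For each $n$, let $X_1,\dots,X_n$ be independent and centered, with*

$$\sum EX_j^2=1,\qquad\sum E|X_j|^3=O(\varepsilon),\qquad\sum EX_j^4=O(\varepsilon^{4/3}).$$

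*Suppose that $S=\sum X_j+\delta U$ satisfies* (N), *where $\delta=O(\varepsilon)$. Put $\kappa=\sum EX_j^3$. Then, uniformly in $x$,*

$$\mathrm{pr}(S\le x)=G(x)+o(\varepsilon),\qquad G(x)=\Phi(x)-\tfrac16\kappa(x^2-1)\phi(x).$$

PROOF. Let $f(t)=Ee^{itS}$ and $g(t)=e^{-t^2/2}\{1+\kappa(it)^3/6\}$. For any $M>0$, the smoothing inequality [Feller (1971), Section XVI.3, Lemma 2] bounds the error by

$$\frac1\pi\int_{|t|\le M/\varepsilon}\frac{|f(t)-g(t)|}{|t|}\,dt+\frac{24\varepsilon\sup|G'|}{\pi M}.$$

It suffices to show that the integral is $o(\varepsilon)$ for each fixed $M$.

For $|t|\le\log n$, expanding the logarithm of each factor of $f$ gives

$$\log f(t)=-t^2/2+\kappa(it)^3/6+O(\varepsilon^{4/3}t^4+\varepsilon^2t^2).$$

So $|f-g|\le C\varepsilon^{4/3}(t^2+t^6)e^{-t^2/2}$, and this range contributes $o(\varepsilon)$. The contribution of $g$ on $|t|>\log n$ is also $o(\varepsilon)$.

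To bound $f$ there, let $\Delta_j$ be the difference of two independent copies of $X_j$, and put

$$D(t)=\sum_j(1-|Ee^{itX_j}|^2)=\tfrac12\sum_jE|e^{it\Delta_j}-1|^2.$$

Then $|f|\le e^{-D/2}$. From $1-\cos y\ge y^2/2-|y|^3/6$ we get $D(t)\ge t^2/2$ for $|t|\le c/\varepsilon$, with some $c>0$. So the range $\log n<|t|\le c/\varepsilon$ contributes $o(\varepsilon)$.

Cover $[c/\varepsilon,M/\varepsilon]$ by a bounded number of closed intervals of length $c/\varepsilon$. On one of them, let $t_0$ minimize $D$. Minkowski's inequality gives

$$2\sqrt{D(t)}\ge\sqrt{D(t)}+\sqrt{D(t_0)}\ge\sqrt{D(t-t_0)}\ge|t-t_0|/\sqrt2.$$

Hence $|f(t)|^{1/2}\le e^{-(t-t_0)^2/32}$ on that interval. Its contribution is at most $C\varepsilon\sup|f|^{1/2}$, with the supremum over the interval, and this is $o(\varepsilon)$ by (N). Negative $t$ follow by symmetry. □

LEMMA A.3 (Change of parameter). *Fix $w_0$, and suppose that $|E_{w_0}e^{itL}|\ge c>0$ along a sequence $t=t_n$. Then there are bounded $m_n\in\mathbb C^q$ such that, for every fixed $w$,*

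$$E_we^{itL}=E_{w_0}e^{itL}\cdot\exp\{m_n^T(w-w_0)+o(1)\}.$$

*Consequently* (N) *implies* (N) *under each $\mathrm{pr}_w$.*

PROOF. Put $e_j=e^{it\langle v,\xi_j\rangle}$ and $\psi_j=E_{w_0}e_j$, and let $d_j=1-|\psi_j|^2$ be the variance of $e_j$ under $\mathrm{pr}_{w_0}$. Since $\prod|\psi_j|\ge c$, we have $|\psi_j|\ge c$ and $\sum d_j\le2\log(1/c)$.

By (A.1), the likelihood ratio of $Y_j$ at $w$ against $w_0$ equals $1+\langle w-w_0,\xi_j-E_{w_0}\xi_j\rangle$, with an error $O(a_j^2)$ in $L^2(\mathrm{pr}_{w_0})$. Multiply by $e_j-\psi_j$ and take expectations. The Cauchy–Schwarz inequality gives

$$E_we_j-\psi_j=p_j^T(w-w_0)+O(d_j^{1/2}a_j^2),$$

where $p_j=E_{w_0}\{(e_j-\psi_j)\xi_j\}=O(d_j^{1/2}a_j)$. Now $\sum d_j^{1/2}a_j=O(1)$ and $\max a_j\to0$. Summing $\log(E_we_j/\psi_j)$ therefore proves the formula, with $m_n=\sum p_j/\psi_j$.

If (N) failed under $\mathrm{pr}_{w_0}$, the formula with $w=0$ would make it fail under $\mathrm{pr}$, because the factor $Ee^{it\delta U}$ does not depend on $w$. □

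The next lemma is the main step. Let $\gamma_x=N(xv,I_q-vv^T)$, the law of $\zeta$ given $Z=x$.

LEMMA A.4 (Random thresholds). *Assume* (N). *Let $x_n\to x\in[-\infty,\infty]$, and let $g_n$ be measurable with $|g_n(y)|\le C(1+\|y\|^2)$. If $x$ is finite, suppose that $g_n\to g$ continuously $\gamma_x$-a.e. Then*

$$\mathrm{pr}\{S\le x_n+\varepsilon g_n(\xi)\}=\mathrm{pr}(S\le x_n)+\varepsilon\phi(x)\int g\,d\gamma_x+o(\varepsilon).\tag{A.5}$$

*The same holds with $(Z,\zeta)$ in place of $(S,\xi)$. Here and below, terms containing $\phi(x)$ are zero if $x$ is infinite.*

PROOF. Fix $w$ and $\ell>0$. By (A.1), (A.3) and Lemma A.3, Lemma A.2 applies under $\mathrm{pr}_w$ after standardization. Take an increment of that expansion, noting that $G'=\phi+O(\varepsilon)$ uniformly, and use (2). Uniformly in $r$,

$$\begin{aligned}\varepsilon^{-1}E\bigl(e^{\langle w,\xi\rangle};\ r<S\le r+\varepsilon\ell\bigr)&=\varepsilon^{-1}e^{K(w)}\mathrm{pr}_w(r<S\le r+\varepsilon\ell)\\&=\ell e^{\|w\|^2/2}\phi(r-\langle v,w\rangle)+o(1).\end{aligned}\tag{A.6}$$

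For $(Z,\zeta)$ the same limit is immediate, since tilting makes $Z$ normal with mean $\langle v,w\rangle$. The rest of the proof uses only (A.6).

Let $\nu_n$ be $\varepsilon^{-1}$ times the law of $((S-x_n)/\varepsilon,\xi)$, with coordinates $(s,y)$. At $r=x$, the main term of (A.6) is the Laplace transform of $\ell\phi(x)\gamma_x$. So for every bounded half-open interval $I$, the measure $\nu_n(I\times\cdot)$ converges weakly to $|I|\phi(x)\gamma_x$. It follows that

$$\nu_n\to ds\otimes\phi(x)\gamma_x\quad\text{weakly on each strip }-M<s\le M.$$

Moreover, (A.4) and (A.6) show that $\int_{k<s\le k+1}e^{\|y\|}\,d\nu_n\le C$, uniformly in the integer $k$.

The difference of the two probabilities in (A.5), divided by $\varepsilon$, is

$$\int\bigl(1\{s\le g_n(y)\}-1\{s\le0\}\bigr)\,d\nu_n.$$

The integrand vanishes unless $|s|\le C(1+\|y\|^2)$. Hence the strip $k<s\le k+1$ contributes at most $Ce^{-c\sqrt{|k|}}$, which is summable in $k$. On a bounded strip, the integrand converges continuously almost everywhere for the limit measure, since the sets $s=g(y)$ and $s=0$ are null. The integral therefore tends to

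$$\phi(x)\iint\bigl(1\{s\le g(y)\}-1\{s\le0\}\bigr)\,ds\,d\gamma_x(y)=\phi(x)\int g\,d\gamma_x.\qquad\square$$

PROOF OF PROPOSITION 3.1. *Sufficiency.* It is enough to bound the error at an arbitrary sequence $x_n$. Passing to subsequences, we may assume that $x_n\to x\in[-\infty,\infty]$ and that $Q/\varepsilon$ converges to a quadratic form $Q_\infty$. Apply Lemma A.1, then Lemma A.4 with $g_n=-R_n$, then Lemma A.2 and (3):

$$\begin{aligned}\mathrm{pr}(V+\delta U\le x_n)&=\mathrm{pr}\{S\le x_n-\varepsilon R_n(\xi)\}+o(\varepsilon)\\&=\mathrm{pr}(S\le x_n)-\phi(x)E\{Q(\zeta)\mid Z=x\}+o(\varepsilon)\\&=\Phi(x_n)-\phi(x)\{\tfrac16\tau_n(v)(x^2-1)+\langle v,\mu_n\rangle\}+o(\varepsilon).\end{aligned}$$

Lemma A.4 for $(Z,\zeta)$, with $\varepsilon g_n(\zeta)=Z-\tilde Z$, gives the same expression for $\mathrm{pr}(\tilde Z\le x_n)$. This proves (4).

*Necessity.* Suppose that (4) holds and (N) fails. Along a subsequence there are $t=t_n$ with $\varepsilon t\to s\in(0,\infty)$ such that $Ee^{itL}$ and $Ee^{it\delta U}$ have nonzero limits. We may also assume that $Q/\varepsilon\to Q_\infty$, and that $m_n\to m$ in Lemma A.3 with $w_0=0$.

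The complex measures $\lambda_n(dy)=E(e^{itL};\xi\in dy)$ have Laplace transforms $e^{K(w)}E_we^{itL}$. These converge to a nonzero multiple of $\exp(\|w\|^2/2+m^Tw)$. Also $|\lambda_n|$ is dominated by the law of $\xi$, whose exponential moments are bounded in $n$. By tightness and uniqueness of Laplace transforms, $\lambda_n$ converges weakly to $c_*\exp(m^Ty-\|y\|^2/2)\,dy$ with $c_*\ne0$. Lemma A.1 now gives

$$Ee^{itV}\to c_*\int\exp\{isQ_\infty(y)+m^Ty-\|y\|^2/2\}\,dy.$$

Diagonalizing $Q_\infty$ turns the integral into a product of one-dimensional Gaussian integrals, each nonzero. Thus $Ee^{it(V+\delta U)}$ has a nonzero limit.

On the other hand, integrate $e^{itx}$ by parts against the difference of the two laws in (4), over $(-M,M]$. The result is $(2+2Mt)\,o(\varepsilon)=o(1)$. Both laws are tight, so $Ee^{it(V+\delta U)}-Ee^{it\tilde Z}\to0$. With the bounded quantity $\rho=1+t^2\tau_n(v)^2/9$,

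$$|Ee^{it\tilde Z}|=\rho^{-1/4}e^{-t^2/(2\rho)}\to0,$$

a contradiction. □

PROOF OF PROPOSITION 3.2. For real $r$, let $r^+=\delta/2+\max\{\lambda\in\Lambda:\lambda\le r\}$. Then

$$L\le r\iff S\le r^+,\qquad[z]\le r\iff z\le r^+.\tag{A.7}$$

Given $x_n$, pass to a subsequence along which $x_n\to x\in[-\infty,\infty]$, $Q/\varepsilon\to Q_\infty$, and both $\delta/\varepsilon$ and $(x_n^+-x_n)/\varepsilon$ converge. The step functions

$$H_n(s)=\{(x_n+\varepsilon s)^+-x_n\}/\varepsilon$$

satisfy $|H_n(s)-s|\le C$. They converge continuously to a function $H$ outside a countable set $J$. (If $\delta/\varepsilon\to0$, then $H(s)=s$ and $J$ is empty.)

For real $\alpha$, Lemma A.1 and (A.7) give

$$\begin{aligned}\mathrm{pr}(V\le x_n+\alpha\varepsilon)&=\mathrm{pr}\{S\le x_n+\varepsilon H_n(\alpha-R_n(\xi))\}+o(\varepsilon),\\\mathrm{pr}(V^*\le x_n+\alpha\varepsilon)&=\mathrm{pr}\{Z\le x_n+\varepsilon H_n(\alpha-Q(\zeta)/\varepsilon)-\tfrac16\kappa(Z^2-1)\}.\end{aligned}$$

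When $x$ is finite, the law of $Q_\infty$ under $\gamma_x$ has at most countably many atoms. So for all but countably many $\alpha$, the set $\{y:\alpha-Q_\infty(y)\in J\}$ is $\gamma_x$-null. When $x$ is infinite, no $\alpha$ need be excluded. For the remaining $\alpha$, Lemmas A.4 and A.2 show that both probabilities equal

$$\Phi(x_n)-\tfrac16\kappa(x^2-1)\phi(x)+\varepsilon\phi(x)\int H(\alpha-Q_\infty)\,d\gamma_x+o(\varepsilon).$$

Choose one such $\alpha$ in $(-\eta,0)$ and one in $(0,\eta)$. Monotonicity of distribution functions gives (5) at $x_n$. Since the sequence was arbitrary, (5) holds uniformly. □

**Notation.**

| Symbol | Meaning |
|---|---|
| $\varepsilon$ | $n^{-1/2}$ |
| $\xi$, $K$ | normalized score and its cumulant generating function; see (2) |
| $V$, $L$, $Q$ | the contrast, its linear part and its quadratic part |
| $S$ | $L+\delta U$ |
| $\kappa$ | $EL^3=-\tau_n(v)/2$ |
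| $\zeta$, $Z$, $\gamma_x$ | standard normal vector, $\langle v,\zeta\rangle$, and the law of $\zeta$ given $Z=x$ |
| $Z^\circ$, $\tilde Z$, $V^*$ | approximations to $S$, to $V+\delta U$ and, in the lattice case, to $V$ |
| $\Phi$, $\phi$ | standard normal distribution function and density |
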